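# A Short Convergence Proof for an Affine Scaling Interior Trust Region Method for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Zhu (*Chin. Ann. Math.*, **29B**, 2008, 273–290) combined Newton's method with an affine scaling trust region step to solve variational inequalities on a polyhedron, for continuously differentiable mappings with positive definite Jacobian. A short proof of their global convergence theorem is given under their assumptions: bounded iterates and model matrices, nondegenerate constraints, and strict complementarity at the limit points. The multipliers in their definition of strict complementarity are nonnegative, and an example shows that the theorem is false without this sign condition. The condition can be omitted if the model matrices are uniformly positive definite and the iterates are strictly feasible. Convergence to the solution is quadratic when the Jacobian is Lipschitz continuous near it.

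**Keywords** Variational inequality problem, Affine scaling, Trust region, Optimal path, Global convergence

**2000 MR Subject Classification** 90C33, 49M99

## 1 Introduction

Let $\mathcal S=\{x\in\mathbb R^n\mid A_1x=b_1,\ A_2x\ge b_2\}$, and consider the variational inequality problem (VIP):

$$\text{find } x_*\in\mathcal S \text{ with } \langle F(x_*),y-x_*\rangle\ge0 \text{ for every } y\in\mathcal S .$$

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, and its Jacobian $J(x)$ is positive definite, though possibly nonsymmetric, for $x\in\mathcal S$. Thus $F$ is strictly monotone on $\mathcal S$ and there is at most one solution. A point of $\mathcal S$ is called strictly feasible if $A_2x>b_2$.

Newton's method for (VIP) solves a linearized problem at each iteration, and needs a safeguard far from the solution. Marcotte and Dussault [6] used a line search on the gap function. Taji, Fukushima and Ibaraki [13] used the differentiable merit function of Fukushima [4], and Liang, Xu and Qian [5] replaced the line search by a trust region. Wang and Zhu [14] adopted the affine scaling model of Coleman and Li [3], minimized it along an optimal path [2], and backtracked from the resulting step. Their main result [14, Theorem 4.1] asserts convergence to the solution under boundedness, nondegeneracy and strict complementarity assumptions.

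The proof in [14] is the only one we know. It uses four lemmas, the first of which is justified by reference to earlier papers, followed by nested case distinctions on the Newton steps, the radii and the step lengths. It also treats the gradient of the merit function as Lipschitz continuous and the merit values as decreasing, although neither property is a hypothesis.

Our proof rests on one observation. While the scaled gradient stays away from zero, every late trust region step lowers the merit function by a fixed multiple of its length. The iterates would then converge, and a single first order expansion at the limit controls both the ratio test and the line search. No Cauchy decrease estimate for the model and no Lipschitz condition on the gradient is needed. Summing step lengths in this way is a standard device of trust region theory (see [8]), and our treatment of feasibility adapts an identity used in [3, 14].

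Strict complementarity has to be read with care. In [14] it is defined for nonnegative multipliers, but written with absolute values. We keep the sign (Definition 2.1). Without it the theorem is false, even for strictly feasible iterates (Example 4.1). For such iterates and uniformly positive definite model matrices, the sign follows from the other hypotheses (Theorem 4.2), by an argument of a kind familiar in affine scaling (compare [1, 7]).

Section 2 collects the facts needed about the merit function, and Section 3 states the algorithm. Section 4 proves the convergence theorem and then examines the sign condition. Section 5 treats the local rate.

## 2 Preliminaries

All norms are Euclidean. Fix a symmetric positive definite matrix $G$. Fukushima's merit function is

$$f(x)=\max_{y\in\mathcal S}\Big\{\langle F(x),x-y\rangle-\tfrac12\langle x-y,G(x-y)\rangle\Big\}.\tag{2.1}$$

**Proposition 2.1** (see [4]) *Under the standing assumptions on $F$, the function $f$ is continuously differentiable on $\mathbb R^n$ and nonnegative on $\mathcal S$. For $x\in\mathcal S$ the following are equivalent: $x$ solves* (VIP); *$f(x)=0$; $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in\mathcal S$.*

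For $x\in\mathcal S$ put

$$s(x)=A_2x-b_2,\qquad D(x)=\operatorname{diag}s(x),\qquad N(x)=\begin{bmatrix}A_1&0\\A_2&-D(x)^{1/2}\end{bmatrix}.$$

Suppose that $N(x)$ has full row rank. The *scaled gradient* $g(x)$, denoted by $\widetilde g$ in [14], is the orthogonal projection of $(\nabla f(x);0)$ onto $\ker N(x)$. Thus

$$g(x)=\begin{bmatrix}\nabla f(x)-A_1^T\lambda(x)-A_2^T\mu(x)\\ D(x)^{1/2}\mu(x)\end{bmatrix},\tag{2.2}$$

where $\lambda(x),\mu(x)$ are the unique least squares multipliers. The functions $g,\lambda,\mu$ are continuous where the rank is full, and at such points

$$x\text{ solves (VIP)}\iff g(x)=0\ \text{ and }\ \mu(x)\ge0.\tag{2.3}$$

Indeed, Karush–Kuhn–Tucker multipliers for $\min_{\mathcal S}f$ have zero least squares residual. So the right side of (2.3) says exactly that $x$ is a Karush–Kuhn–Tucker point, and Proposition 2.1 applies.

**Definition 2.1** *Strict complementarity holds at $x$ if*

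(SC1) *$\mu_j(x)\ne0$ whenever $s_j(x)=0$;*

(SC2) *$\mu(x)\ge0$ in case $g(x)=0$.*

When $g(x)=0$, this is the definition attached to [14, (2.11)], where $\mu\ge0$. We omit the further requirement $\lambda_j\ne0$ made there. When $g(x)\ne0$, only (SC1) remains, and this is the form in which [14, (4.27)] uses the hypothesis. In particular, the definition does not presuppose that $x$ is stationary.

## 3 Algorithm

For $x\in\mathcal S$, the Newton point $z(x)$ is the unique $z\in\mathcal S$ satisfying

$$\langle F(x)+J(x)(z-x),y-z\rangle\ge0\quad\text{for all }y\in\mathcal S.\tag{3.1}$$

Write $g_k,D_k,N_k$ for the values of $g,D,N$ at $x_k$. Let $B_k$ be a symmetric model matrix, and set

$$C_k=\operatorname{diag}|\mu(x_k)|,\qquad M_k=\operatorname{diag}(B_k,C_k).$$

For $k\ge1$ one may instead take $C_k=\operatorname{diag}|\mu(x_{k-1})|$. Both indexings occur in [14], and everything below holds for either. The subproblem, in the variable $w=(p;\widehat p)$, is

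$$\min\ \nabla f(x_k)^Tp+\tfrac12w^TM_kw\quad\text{s.t.}\quad N_kw=0,\quad\|w\|\le\Delta_k.\tag{3.2}$$

Let $R_k$ be the symmetric operator on $\ker N_k$ obtained by applying $M_k$ and projecting back onto $\ker N_k$. On that space the objective is $g_k^Tw+\frac12w^TR_kw$. The optimal path, built from the eigenvectors of $R_k$, traces global minimizers of (3.2) as the radius varies. (In [14] it is written for the case in which these are also eigenvectors of $M_k$.) We allow any global minimizer $w_k=(p_k;\widehat p_k)$. By the standard characterization [9], there is $\nu_k\ge0$ such that

$$(R_k+\nu_kI)w_k=-g_k,\qquad R_k+\nu_kI\succeq0,\qquad\nu_k(\Delta_k-\|w_k\|)=0.\tag{3.3}$$

**Algorithm** (see [14])

**Step 1** Fix $\beta\in(0,\frac12)$, $\kappa,\omega,\theta_0\in(0,1)$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<\gamma_2<1<\gamma_3$ and $\Delta_{\max}>0$. Start at $k=0$ with a strictly feasible $x_0$ and $\sigma_0=\|z(x_0)-x_0\|$.

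**Step 2** Stop if $f(x_k)=0$. Otherwise put $d_k=z(x_k)-x_k$.

**Step 3** (Newton iteration) If $f(z(x_k))\le\kappa f(x_k)$, put $x_{k+1}=z(x_k)$ and $\sigma_{k+1}=\sigma_k$, increase $k$, and return to Step 2.

**Step 4** (Trust region iteration) Solve (3.2) with $\Delta_k=\min\{\|d_k\|,\sigma_k\}$, and put $q_k=-\nabla f(x_k)^Tp_k$.

**Step 5** Let $\alpha_k$ be the first $\alpha$ among $1,\omega,\omega^2,\dots$ for which

$$x_k+\alpha p_k\in\mathcal S\quad\text{and}\quad f(x_k+\alpha p_k)\le f(x_k)-\beta\alpha q_k.\tag{3.4}$$

**Step 6** Put $\delta_k=\theta_k\alpha_kp_k$ and $x_{k+1}=x_k+\delta_k$. The damping factor $\theta_k\in(\theta_0,1]$ equals $1$ if $x_k+\alpha_kp_k$ is strictly feasible, and $1-\theta_k=o(\|p_k\|)$ as $k\to\infty$.

**Step 7** Compute

$$\rho_k=\frac{f(x_k)-f(x_{k+1})}{-\nabla f(x_k)^T\delta_k-\frac12\delta_k^TB_k\delta_k},$$

and choose

$$\sigma_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\rho_k\le\eta_1,\\(\gamma_2\Delta_k,\Delta_k],&\eta_1<\rho_k<\eta_2,\\(\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}],&\rho_k\ge\eta_2,\end{cases}$$

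taking $\sigma_{k+1}=\Delta_{\max}$ if the last interval is empty. Increase $k$ and return to Step 2.

All radii are positive and at most $\overline\Delta=\max\{\sigma_0,\Delta_{\max}\}$. Hence $\{p_k\}$ is bounded and $\theta_k\to1$. Moreover,

$$\rho_k\ge\eta_2\quad\Longrightarrow\quad\sigma_{k+1}\ge\min\{\Delta_k,\Delta_{\max}\}.\tag{3.5}$$

## 4 Global Convergence

A run that stops in Step 2 has found the solution. As in [14], we consider a run that generates an infinite sequence, and we make the following assumptions throughout this section.

**Assumption A1** *The iterates lie in a compact set $X\subseteq\mathcal S$.*

**Assumption A2** *The matrices $B_k$ are bounded.*

**Assumption A3** *$N(x)$ has full row rank for every $x\in X$.*

These follow from Assumptions A1–A3 of [14], where $X$ is the level set $\{x\in\mathcal S\mid f(x)\le f(x_0)\}$. By compactness, $\mu(x_k)$ and $(N_kN_k^T)^{-1}$ are bounded, and $\|R_k\|\le\|M_k\|\le K$ for some $K>0$. Statements involving $p_k$ refer to trust region iterations only.

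**Lemma 4.1** *There are vectors $\xi_k=\mu(x_k)+O(\|p_k\|)$ such that*

$$(C_k+\nu_kI)A_2p_k=-D_k\xi_k.\tag{4.1}$$

**Proof** By (3.3), $(M_k+\nu_kI)w_k+g_k=N_k^Tv$ for some $v=(v';v'')$. Multiplying by $N_k$, which annihilates $w_k$ and $g_k$, gives

$$N_kN_k^Tv=N_kM_kw_k=(A_1B_kp_k;\ A_2B_kp_k-C_kA_2p_k).$$

So $v=O(\|p_k\|)$. The lower block of the first equation is $(C_k+\nu_kI)\widehat p_k=-D_k^{1/2}(\mu(x_k)+v'')$. Multiply it by $D_k^{1/2}$ and use $D_k^{1/2}\widehat p_k=A_2p_k$. ∎

**Lemma 4.2** *We have $f(x_{k+1})\le f(x_k)+o(1)$. Moreover, for each $\varepsilon>0$ there is $c>0$ such that every sufficiently late trust region iteration with $\|g_k\|\ge\varepsilon$ satisfies*

$$q_k\ge c\|w_k\|,\qquad\|w_k\|\ge\min\{\Delta_k,c\},\qquad f(x_{k+1})\le f(x_k)-\tfrac12\beta\alpha_kq_k.\tag{4.2}$$

**Proof** Put $Q=R_k+\nu_kI\succeq0$. Then $q_k=-g_k^Tw_k=w_k^TQw_k\ge0$. Let $\Lambda$ bound $\|\nabla f\|$ within distance $\overline\Delta$ of $X$. By (3.4),

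$$f(x_{k+1})\le f(x_k)-\alpha_k\big(\beta q_k-\Lambda(1-\theta_k)\|p_k\|\big).\tag{4.3}$$

This gives the first assertion, since $\theta_k\to1$ and Newton iterations decrease $f$.

Now let $\|g_k\|\ge\varepsilon$. From $Qw_k=-g_k$ we get $\nu_k\le K+\|g_k\|/\|w_k\|$. Hence

$$q_k\ge\frac{\|Qw_k\|^2}{\|Q\|}\ge\frac{\|g_k\|^2}{2K+\|g_k\|/\|w_k\|}\ge\frac{\varepsilon^2}{2K\overline\Delta+\varepsilon}\,\|w_k\|.$$

If $\|w_k\|<\Delta_k$, then $\nu_k=0$, so $\|w_k\|\ge\varepsilon/K$. This proves the first two inequalities in (4.2). The third follows from the first, (4.3) and $\theta_k\to1$. ∎

**Lemma 4.3** *If* (SC1) *holds at every limit point, then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof** Suppose that $\|g_k\|\ge\varepsilon>0$ for all large $k$. By (2.3), no limit point solves (VIP). Therefore $f(x_k)$ is bounded away from zero. So is $\|d_k\|$, since otherwise a passage to the limit in (3.1) would produce a solution.

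By (4.2), $f(x_k)$ eventually decreases. Each Newton iteration multiplies it by at most $\kappa$, so there are only finitely many of them. Summing (4.2) over the late iterations gives

$$c\sum\|\delta_k\|\le\sum\alpha_kq_k<\infty.\tag{4.4}$$

Thus $x_k$ converges to a point $\overline x$. Since $\nabla f$ is continuous at $\overline x$ and $\|p_k\|\le q_k/c$, the mean value theorem yields

$$f(x_k)-f(x_k+t_kp_k)=(1+o(1))\,t_kq_k\quad\text{whenever }t_k>0,\ t_kp_k\to0.\tag{4.5}$$

First take $t_k=\theta_k\alpha_k$. The denominator of $\rho_k$ is $t_kq_k+O(\|\delta_k\|^2)=(1+o(1))t_kq_k$, so $\rho_k\to1$. By (3.5), eventually

$$\Delta_{k+1}\ge\min\{\|d_{k+1}\|,\Delta_k,\Delta_{\max}\}.$$

Hence $\Delta_k$ is bounded away from zero, and by (4.2) so is $q_k$ for large $k$. Now (4.4) forces $\alpha_k\to0$.

Next take $t_k=\alpha_k/\omega\to0$. For large $k$, this step length was tried and rejected in Step 5. Yet it passes the decrease test, by (4.5) and $\beta<1$. It is also feasible, because $A_1p_k=0$ and each inequality constraint is respected:

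- If $s_j(\overline x)>0$, then $s_j(x_k+t_kp_k)\to s_j(\overline x)>0$.
- If $s_j(\overline x)=0$, then $(C_k)_{jj}\to|\mu_j(\overline x)|>0$. So (4.1) gives $s_j(x_k+t_kp_k)=s_j(x_k)(1+O(t_k))\ge0$.

This contradicts the rejection. ∎

**Theorem 4.1** (Wang and Zhu) *Let $F$ be continuously differentiable with positive definite Jacobian on $\mathcal S$. Suppose that Assumptions* A1–A3 *hold, and that strict complementarity in the sense of Definition* 2.1 *holds at every limit point of $\{x_k\}$. Then* (VIP) *has a unique solution, and $\{x_k\}$ converges to it.*

**Proof** By (SC2) and (2.3), $f$ vanishes at every limit point at which $g$ vanishes. Lemma 4.3 therefore gives $\liminf f(x_k)=0$.

Fix $\tau>0$. For the same reason, $\|g_k\|$ is bounded away from zero on the large indices with $f(x_k)\ge\tau$. By Lemma 4.2 and Step 3, $f(x_{k+1})\le f(x_k)$ at those indices, while $f(x_{k+1})\le2\tau$ at the other large indices. Thus, eventually,

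$$f(x_{k+1})\le\max\{f(x_k),2\tau\}.$$

Since $f(x_k)\le2\tau$ infinitely often, this holds for all large $k$. Hence $f(x_k)\to0$, and every limit point solves (VIP). There is at most one solution and the sequence is bounded, so it converges to that solution. ∎

This completes the proof of the main result. The rest of the section concerns (SC2). By (2.3), this condition is necessary for the conclusion. The following example shows that it does not follow from the other hypotheses.

**Example 4.1** Let $\mathcal S=\{(t,y_1,y_2)\mid y_1,y_2\ge0\}$, $G=I$ and $\Delta_{\max}\ge3$. The other parameters are arbitrary.

*The mapping.* Put $r(y)=\sqrt{1-2y-y^2}$ for $y$ near $0$. Choose smooth functions $h,\chi,e$ on $\mathbb R$ as follows:

- $h=1$ near $-1$, $h(0)=0$, $h(t)=t-2$ near $1$, and $|h'|\le\frac54$;
- $\chi(t)=0$ for $t\le0$, and $\chi(t)=1$ for $t\ge\frac12$;
- $e(y)=1-y-r(y)$ near $0$.

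Since $e(0)=e'(0)=0$, a cutoff makes $e$ and $e'$ uniformly as small as we wish. We may therefore assume that $u(t,y)=h(t)+y+\chi(t)e(y)$ satisfies $u_t^2<2u_y$ everywhere. Define

$$F(t,y_1,y_2)=\big(t,\ u(t,y_1),\ u(-t,y_2)\big).$$

For $v=(v_0,v_1,v_2)$, the form $v^TJv$ is the sum of two positive definite binary forms $\frac12v_0^2\pm u_tv_0v_i+u_yv_i^2$, $i=1,2$. So $J$ is positive definite. The solution is the origin, and the problem is symmetric under the reflection $(t,y_1,y_2)\mapsto(-t,y_2,y_1)$. By (2.1),

$$f=\tfrac12t^2+\varphi(y_1,u(t,y_1))+\varphi(y_2,u(-t,y_2)),\qquad\varphi(y,v)=\begin{cases}\frac12v^2,&v\le y,\\vy-\frac12y^2,&v\ge y.\end{cases}$$

The level sets of $f$ in $\mathcal S$ are compact, and $N$ has full row rank everywhere.

At $\overline x=(1,0,0)$ we have $f(\overline x)=1$, $z(\overline x)=(0,2,0)$ and $f(z(\overline x))=2$. The triangular problem (3.1) has a solution that depends continuously on $x$. Hence, near $\overline x$ and near its reflection, the Newton point is rejected and $\|d_k\|>2.1$.

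*One iteration.* Let $\varepsilon>0$ be small. Suppose that $\Delta_k>2.1$ and

$$x_k=(1,b,a),\qquad0<a\le\varepsilon,\qquad0<b\le\varepsilon a.\tag{4.6}$$

Near $\overline x$ we have $f=\frac12t^2+\frac12(t-1-r(y_1))^2+y_2+\frac12y_2^2$. Therefore

$$f(x_k)=1+a-b+\tfrac12(a^2-b^2),\qquad\nabla f(x_k)=(1-r(b),\,-1-b,\,1+a).$$

The least squares multipliers are $\mu_i=(\partial f/\partial y_i)/(1+y_i)$, so $\mu(x_k)=(-1,1)$. Thus $\operatorname{diag}|\mu|=I$ at all points (4.6) and their reflections, and $C_k=I$ under either indexing. Choose

$$\theta_k=1-b,\qquad B_k=\operatorname{diag}\big(\tfrac12\theta_k(1-r(b)),\,1,\,1\big).$$

Then $M_k$ is positive definite and leaves $\ker N_k$ invariant, so the path is of the form considered in [14]. The model is minimized on $\ker N_k$ at $p_k=(-2/\theta_k,\,b,\,-a)$. This solves (3.2), because $\|w_k\|=2+O(\varepsilon)<\Delta_k$.

The points $x_k+p_k$ and $x_k+\theta_kp_k$ are feasible and lie within $O(b)$ of $(-1,0,0)$. So $f=1+O(b)$ at both, and the decrease from $x_k$ to either is $a(1+O(\varepsilon))$. Also

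$$q_k=a(1+O(\varepsilon)),\qquad p_k^TB_kp_k=O(\varepsilon a).$$

For small $\varepsilon$ it follows that $\alpha_k=1$ and $\rho_k=1+O(\varepsilon)\ge\eta_2$. The point $x_k+p_k$ is on the boundary, so damping applies and

$$x_{k+1}=(-1,\,(2-b)b,\,ab).$$

This is the reflection of a point (4.6) with new values $a'=(2-b)b\le2\varepsilon a$ and $b'=ab\le\varepsilon a'$. By (3.5), $\Delta_{k+1}>2.1$.

*The run.* Start at a point (4.6), so that $\Delta_0=\|d_0\|>2.1$. By induction and symmetry, all iterates are strictly feasible and $a,b\to0$. In particular, $1-\theta_k=o(\|p_k\|)$. The limit points are $(\pm1,0,0)$, where $g=0$, $|\mu_1|=|\mu_2|=1$ and $f=1$. Thus (SC1) and Assumptions A1–A3 hold, also in the form stated in [14], but the sequence diverges and neither limit point is a solution. The example also refutes the remark in [14] that A1–A2 bound $\|D_k^{-1}\|$.

The matrices $B_k$ in the example are poor approximations to the Hessian, which A2 permits. They are positive definite, but not uniformly so. Uniformity rules out this behavior.

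**Theorem 4.2** *In Theorem* 4.1, *condition* (SC2) *may be omitted if all iterates are strictly feasible and there is $\kappa_0>0$ such that $p^TB_kp\ge\kappa_0\|p\|^2$ for all $k$ and all $p\in\ker A_1$.*

**Proof** Now $q_k=w_k^T(M_k+\nu_kI)w_k\ge\kappa_0\|p_k\|^2$. By (4.3) and $1-\theta_k=o(\|p_k\|)$, every late trust region iteration satisfies

$$f(x_k)-f(x_{k+1})\ge\tfrac12\beta\alpha_kq_k\ge\tfrac12\beta\kappa_0\|\delta_k\|^2.$$

So $f(x_k)$ converges, and we are done if its limit is zero. Otherwise there are only finitely many Newton iterations, $\sum\alpha_kq_k<\infty$, and $\delta_k\to0$.

We claim that $g_k\to0$. Suppose that $\|g_k\|\ge2\varepsilon$ infinitely often. For such $k$, Lemma 4.3 provides a first index $k'>k$ with $\|g_{k'}\|<\varepsilon$. By (4.2),

$$\|x_{k'}-x_k\|\le c^{-1}\sum_{i\ge k}\alpha_iq_i\to0.$$

This contradicts the uniform continuity of $g$ on $X$, and proves the claim. Since $\kappa_0\|p_k\|^2\le q_k\le\overline\Delta\|g_k\|$, also $p_k\to0$.

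The limit points of a bounded sequence whose successive differences tend to zero form a connected set [10]. Call this set $\Omega$. On $\Omega$ we have $g=0$, so by (2.2) and (SC1) exactly one of $s_j,\mu_j$ vanishes at each point. Hence

$$\{x\in\Omega\mid\mu_j(x)<0\}=\{x\in\Omega\mid s_j(x)=0,\ \mu_j(x)\le0\}$$

is open and closed in $\Omega$. If it is nonempty, it equals $\Omega$. Then $s_j(x_k)\to0$ and $\limsup\mu_j(x_k)<0$. But Lemma 4.1 gives $(A_2p_k)_j>0$ for large $k$, so the positive numbers $s_j(x_k)$ eventually increase, a contradiction. Thus (SC2) holds on $\Omega$, and Theorem 4.1 applies. ∎

## 5 Local Convergence Rate

The quadratic rate is stated without proof in [14, Theorem 5.1], assuming strong monotonicity, strict complementarity at the solution, and a sufficiently small $G$. Once convergence is known, these three conditions are unnecessary. The estimates below are of a standard type: see [11] for the Newton step, [13] for the lower bound on $f$, and [12] for a related hybrid method.

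**Theorem 5.1** *Let $F$ be continuously differentiable with positive definite Jacobian on $\mathcal S$. Suppose that the algorithm generates an infinite sequence converging to the solution $x_*$. Then all sufficiently late iterations are Newton iterations, and the convergence is superlinear. It is quadratic if $J$ is Lipschitz continuous near $x_*$.*

**Proof** Choose $\zeta>0$ such that $v^TJ(x)v\ge\zeta\|v\|^2$ for all $v$ and all $x$ in a ball around $x_*$. Put

$$E(x,y)=F(y)-F(x)-J(x)(y-x),$$

which is $o(\|y-x\|)$ as $x,y\to x_*$. Let $x\in\mathcal S\setminus\{x_*\}$ tend to $x_*$, and write $z=z(x)$. Adding (3.1) with $y=x_*$ to $\langle F(x_*),z-x_*\rangle\ge0$ gives

$$\langle E(x,x_*)-J(x)(z-x_*),\,z-x_*\rangle\ge0.$$

Hence

$$\zeta\|z-x_*\|\le\|E(x,x_*)\|=o(\|x-x_*\|).\tag{5.1}$$

By (3.1) again, $\langle F(z),z-y\rangle\le\langle E(x,z),z-y\rangle$ for $y\in\mathcal S$. Therefore (2.1) and (5.1) yield

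$$f(z)\le\tfrac12\langle E(x,z),G^{-1}E(x,z)\rangle=o(\|x-x_*\|^2).$$

On the other hand,

$$\langle F(x),x-x_*\rangle\ge\langle F(x)-F(x_*),x-x_*\rangle\ge\zeta\|x-x_*\|^2.$$

Taking $y=x+t(x_*-x)$ in (2.1), with $t=\min\{1,\zeta/\|G\|\}$, gives $f(x)\ge\frac12t\zeta\|x-x_*\|^2$.

Thus $f(z)/f(x)\to0$, and Step 3 eventually accepts every Newton point. Both rates follow from (5.1), since $E(x,x_*)=O(\|x-x_*\|^2)$ when $J$ is Lipschitz continuous near $x_*$. ∎
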